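# Clus-Plan: An Approximation Scheme for Bayes-Optimal Play in Clustered Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bernoulli bandits with $K$ arms and horizon $T$, in which the arms form known clusters of bounded size. The means inside a cluster have an arbitrary joint prior, and different clusters are independent. Dynamic programming finds the Bayes-optimal policy, but takes exponential time. We prove that, for every $\varepsilon>0$, a polynomial-time policy has Bayes regret within $\varepsilon\min\{T,\sqrt{KT}\}$ of the optimum, for all priors, all $K$ and all $T$. When the optimal regret grows polynomially with the horizon, we attain it within a factor $1+\varepsilon$, plus an $O(\sqrt T)$ term that does not depend on $K$. To our knowledge, both guarantees are new even for independent arms. We derive a lower bound on the regret of every policy, and then give an algorithm, Clus-Plan, that matches it. We also show that no such scheme exists for clusters of unbounded size unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

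## 1 Introduction

In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and tries to collect as much reward as the best arm would give. The oldest version of the problem places a prior on the means and fixes a horizon $T$ (Thompson, 1933; Bellman, 1956). An optimal policy then exists, but the dynamic program that defines it is exponentially large. The index theorem of Gittins (1979) avoids this cost when the arms are independent and rewards are geometrically discounted. It does not extend to a finite horizon.

Much of the later theory is therefore asymptotic. Lai and Robbins (1985) identified the best regret as $T\to\infty$ with the instance fixed, and Graves and Lai (1997) did so for dependent arms. Gore and Chaporkar (2025) applied this theory to clusters whose means differ by at most a known width. Their algorithm, Clus-UCB, matches the asymptotic bound on some instances, and they propose Bayesian beliefs restricted by the widths as a next step.

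Clusters matter most when the arms are numerous or hard to tell apart in the time available. A limit in $T$ alone does not describe that situation. We ask whether an efficient algorithm can do almost as well as the best possible policy for the given prior and the given horizon, and we show that it can.

### 1.1 Related Work

Pandey et al. (2007) introduced the Bayesian model of clustered arms, and proposed a two-level policy for the finite horizon. Carlsson et al. (2021) studied Thompson sampling with clusters, and Wang (2026) studied a variant that accepts general structural constraints. Under regularity conditions, the Graves–Lai bound is attained by Combes et al. (2017), Degenne et al. (2020) and Dong and Ma (2022). Wagenmaker and Foster (2023) give finite-time versions. Lai (1987) found the asymptotic Bayes regret for fixed $K$ and a smooth prior. None of these results approximates the finite-horizon optimum uniformly over priors.

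For independent arms, constant-factor approximations of the optimal total reward were given by Goel et al. (2009), Farias and Madan (2011) and Guha and Munagala (2013). The last of these reaches a factor arbitrarily close to $2$, the best general factor that we know of. Ma (2018) treats more general Markovian arms. On the scale of regret, minimax policies are within $\sqrt{2KT}$ of the optimum, because their whole regret is at most that (Lattimore and Szepesvári, 2019).

We use two ideas from earlier work. The first is to describe each arm by an occupation measure in a linear program, as in Whittle (1988) and Guha and Munagala (2013). The second is to cut an adaptive policy into blocks, approximate rare events by Poisson variables, and enumerate the block statistics. It comes from approximation schemes for stochastic knapsack and probing (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018). In those problems each item is used once. A bandit policy can leave many arms partly explored and return to any of them, and our main task is to handle this.

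### 1.2 Our Contributions

- We prove a lower bound on the regret of every policy (Theorem 1). It is a program on a tree whose size depends only on the desired accuracy.
- We give an algorithm that matches this bound (Theorems 2 and 3). It yields a polynomial-time policy within $\varepsilon\min\{T,\sqrt{KT}\}$ of Bayes-optimal on every prior, as well as multiplicative guarantees for regret and reward (Corollary 4).
- We show that a restriction on cluster size is necessary (Theorem 5).

All proofs are in the Appendix.

## 2 Model and Problem Formulation

### 2.1 Bayesian Bandit Framework

Arm $i$ has mean $\mu_i\in[0,1]$, and $\mu^*=\max_i\mu_i$. The mean vector is drawn once from a known prior. In round $t$, a policy $\pi$, which may be randomized, chooses an arm $A_t$ and sees a fresh Bernoulli reward with mean $\mu_{A_t}$. Its regret and the optimal regret are

$$R_T(\pi)=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{A_t}),\qquad R_T^*=\min_\pi R_T(\pi).$$

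Expectations include the prior. We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

### 2.2 Clustered Arm Structure

The arms are partitioned into clusters $c=1,\dots,M$, each with at most $d$ arms. The prior is a product $Q_1\otimes\dots\otimes Q_M$, where $Q_c$ is any joint law for the means in cluster $c$. Every posterior is again such a product.

Independent arms are the case $d=1$. A known width $\beta_c$ corresponds to a law $Q_c$ supported on vectors with $|\mu_i-\mu_j|\le\beta_c$.

Each $Q_c$ is given as a finite list of rational vectors and probabilities. *Polynomial time* means polynomial in $T$ and the length of this input, for fixed $d$ and fixed accuracy. Continuous priors can be discretized. By coupling the rewards, rounding all means down to multiples of $T^{-3}$ changes the regret of any policy by at most $2/T$.

## 3 Lower Bound for Regret

The usual relaxation lets each arm follow its own policy and constrains only the expected number of pulls. It is too loose for our purpose. Take $T$ independent arms, each with mean $1$ with probability $1/T$ and mean $0$ otherwise. The optimal reward is about $T/e$, while the relaxation gives about $T/2$. It ignores the fact that discovering one good arm changes how all the others should be played. Our bound records such discoveries.

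### 3.1 Scale and Tests

Fix a rational accuracy $\gamma\in(0,1/2]$ and a rational baseline $b\in[0,1]$. Put

$$m=\lceil\gamma^{-2}\rceil,\qquad J=m^7,\qquad\delta=m^{-5}.$$

Let $\eta$ be the reciprocal of an integer, sufficiently small in terms of $\gamma$ alone. Put $N_0=2d^2\eta^{-4}$, and assume $T\ge N_0^2$. Define

$$\Gamma=\mathbb E(\mu^*-b)_+,\qquad w=\gamma^{-1}\max\{\Gamma,\;N_0/\lfloor\sqrt T\rfloor\},$$

$$x_i=\frac{\mu_i-b}{w},\qquad x_c^*=\max_{i\in c}x_i,\qquad e_c=(x_c^*-1)_+.$$

We call $e_c$ the *excess* of cluster $c$.

A *test* of a cluster treats each of its arms as follows. Pull the arm up to $L=\lfloor\eta^2T/d\rfloor$ times. Abandon it as soon as the sum of (reward $-\,b$) falls below $-G$, where $G=\eta^2wT/(2d)$. An abandoned arm scores $0$. Any other arm scores $((\bar X_i-b)/w)_+$, where $\bar X_i$ is its average reward in the test.

The *score* $Y$ of the test is the largest arm score, and its *winner* is an arm with that score. Its *label* is $\min\{m,\lfloor mY\rfloor\}$.

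### 3.2 The Tree Program

For an *index* $j\in\{0,\dots,J\}$ and a *level* $\ell\in\{0,\dots,m\}$, define a tree $\mathcal T(j,\ell)$. It is empty when $j=0$. Otherwise it has

- a root with index $j$ and level $\ell$,
- a *continue* edge to $\mathcal T(j-1,\ell)$, and
- for each $k>\ell$, a *restart* edge to $\mathcal T(j,k)$.

A path has at most $J+m$ nodes. We write $j_v,\ell_v$ for the index and level of node $v$.

The *state* of a cluster is either *closed* or a vector of success and failure counts for its arms, with total at most $\lfloor\eta T\rfloor$. States of the second kind are *open*.

A *local strategy* makes one run at every node. In an open state it chooses, possibly at random, to stop, to pull an arm (if the count limit allows), or to test the cluster. A test closes the cluster and ends the run. After a continue edge, the next run starts where the previous one ended. After a restart edge, it starts where the previous one *began*, and uses fresh rewards.

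An action in state $s$ at node $v$ has the following statistics.

| Action | Time | Loss | Gain | Hazard of label $k>\ell_v$ |
|---|---|---|---|---|
| Pull $i$ | $1/T$ | $\mathbb E[(x_i)_-\mid s]/T$ | $\mathbb E[\min\{(x_i)_+,1\}\mid s]/T$ | $0$ |
| Test $c$ | $\eta^2$ | $\eta^2$ | $(j_v/J)\,\mathbb E[e_c\mid s]$ | $\mathbb P(\text{label}=k\mid s)$ |

A *target* $z$ gives each node a nonnegative time $\tau_v$, loss $\lambda_v$, gain $g_v$ and hazards $h_{v,k}$. With $h_v=\sum_kh_{v,k}$, we require

$$\tau_v\le1/J,\qquad\lambda_v,\;g_v,\;h_v\le2\delta.\tag{1}$$

The target is *feasible from* $\mathbf s=(s_1,\dots,s_M)$ if there are local strategies, started in these states, with the following property. At every node, the expected statistics summed over clusters have time and loss at most the target's, and gain and hazards at least the target's.

Let

$$r_v=g_v-\lambda_v+\frac{\ell_v}{m}\Big(\frac1J-\tau_v\Big).$$

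Consider the random path that takes restart edge $k$ at $v$ with probability $h_{v,k}$, and continues otherwise. Let $F(z)$ be the expected sum of $r_v$ along it. Let $\Phi(j,\ell,\mathbf s)$ be the maximum of $F$ over targets on $\mathcal T(j,\ell)$ that are feasible from $\mathbf s$.

Since $|r_v|\le3\delta$, every path sum has absolute value at most $6m^2$. The zero target is feasible, so $0\le\Phi\le6m^2$.

### 3.3 Screening and the Bound

An open state $s$ is *hot* at level $\ell$ if

$$\mathbb P(\text{label}>\ell\mid s)>\eta\qquad\text{or}\qquad\mathbb E[e_c\mid s]>\eta.$$

All other states are *cold*. A cold state remains cold when the level rises.

*Screening* starts at level $0$, with all counts zero, and visits the clusters in order. A cluster that is hot at the current level is tested and closed, and the level is raised to its label if that is higher. Let $\ell_0,\mathbf s_0$ be the resulting level and states, and set

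$$\Psi=\mathbb E\Big[\sum_{c\text{ tested in screening}}e_c+\Phi(J,\ell_0,\mathbf s_0)\Big].$$

**Theorem 1:** There is an absolute constant $C_0$ such that every policy $\pi$ satisfies

$$R_T(\pi)\ge T(\mathbb E\mu^*-b-w\Psi)-C_0\gamma^2wT.$$

Three points help in reading this bound.

- A node represents about $T/J$ rounds, and its level represents the best arm found so far. The last term of $r_v$ is the reward from spending the node's spare time on that arm.
- For a fixed target, feasibility is a linear program in which the clusters share only a constant number of constraints. All the nonconvexity lies in $F$, which has a constant number of variables.
- A policy can react to a discovery at once, whereas the program reacts only between nodes. Restart edges make up for this by letting the program repeat a node from its beginning.

## 4 Clus-Plan Algorithm

We first assume access to an *outside arm* of known mean $b$. A warm-up will then supply this arm.

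> **Algorithm 1: Planner**
>
> **Input:** prior, horizon $T$, baseline $b$, accuracy $\gamma$.
>
> 1. Perform screening. The *incumbent* is the outside arm if $\ell_0=0$, and otherwise the winner of a test with label $\ell_0$.
> 2. Among feasible targets on $\mathcal T(J,\ell_0)$ whose entries are multiples of $\eta/J$, find one that maximizes $F$, together with its local strategies. Let $\hat h_{v,k}\ge h_{v,k}$ be their total expected hazards.
> 3. Start at the root. At node $v$:
>    - Execute the run of every cluster that has not been retired. *Accept* each test with label $k>\ell_v$ independently, with probability $h_{v,k}/\hat h_{v,k}$.
>    - Play the incumbent for $\lfloor(1/J-\tau_v)T\rfloor$ rounds, ignoring the rewards.
>    - If no test was accepted, take the continue edge.
>    - Otherwise, retire the clusters with accepted tests. Let $k$ be the largest accepted label, and make the winner of such a test the incumbent. Restore the states from the start of $v$, and take restart edge $k$.
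> 4. When the path ends, keep playing the incumbent.
>
> **Override:** once any test has score $Y>1$, play its winner in all remaining rounds. In every case, stop after $T$ rounds.

**Theorem 2:** Algorithm 1 runs in polynomial time, and its regret is at most

$$T(\mathbb E\mu^*-b-w\Psi)+C_0\gamma^2wT.$$

We take the same integer $C_0\ge1$ in Theorems 1 and 2.

> **Algorithm 2: Clus-Plan**
>
> **Input:** prior, horizon $T$, rational $\rho\in(0,1/16]$. Set $\gamma=\rho/(4C_0)$.
>
> 1. If $T<N_0^2$, play arbitrarily and stop.
> 2. Run Clus-Plan with horizon $n=\lfloor\rho T\rfloor$. Let $b$ be the average reward observed.
> 3. Run Algorithm 1 on the posterior, with baseline $b$ and horizon $T$, but cut it off after $T-n$ rounds. Whenever it calls the outside arm, repeat a uniformly random one of the first $n$ actions.

**Theorem 3:** Clus-Plan runs in polynomial time, with an exponent that depends only on $d$. There is a constant $C=C(d,\rho)$ such that, for every prior, $K$ and $T$,

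$$R_T(\text{Clus-Plan})\le R_T^*+\sum_{k\ge1}2^kR^*_{\lfloor\rho^kT\rfloor}+C\sqrt T.$$

**Corollary 4:** Fix $d$ and $\varepsilon>0$. Each of the following is achieved in polynomial time.

1. For every prior, $K$ and $T$, regret at most
$$R_T^*+\varepsilon\min\{T,\sqrt{KT}\}.$$
2. For fixed $A,\alpha>0$, regret at most $(1+\varepsilon)R_T^*+C\sqrt T$ whenever $R_n^*\le A(n/T)^\alpha R_T^*$ for all $n\le T$. Here $C$ depends only on $d,\varepsilon,A,\alpha$.
3. For fixed $\kappa>0$, expected reward at least $1-\varepsilon$ times the optimum whenever some arm has prior mean at least $\kappa\min\{1,\sqrt{K/T}\}$.

We note the following about these guarantees.

- The comparison is with the exact optimum over all adaptive policies. No gap, smoothness or uniqueness of the best arm is assumed, and $K$ may exceed $T$.
- The quantity $\min\{T,\sqrt{KT}\}$ is the order of the worst-case regret. Part 1 therefore gives the optimal regret, including its leading constant, on every prior whose regret has that order.
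- Part 3 replaces the factor $2$ by $1+\varepsilon$ for Bernoulli arms, unless all prior means are very small.

## 5 Discussion

The running time grows like $T^{O(d)}$. For arbitrary joint priors, it cannot be made polynomial in $d$.

**Theorem 5:** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm whose running time is polynomial in $T$ and the input length, uniformly in the cluster size, always has regret at most $R_T^*+\frac1{40}\min\{T,\sqrt{KT}\}$.

Theorems 1 and 2 also describe how clusters need to interact. After a warm-up, it is nearly optimal for each cluster to act on its own observations and on the history of one shared number, the level. That number changes at most $m$ times, however many arms there are. The resulting policy has two levels, like that of Pandey et al. (2007), but the rule inside each cluster is planned jointly with the others.

## 6 Uncertain Cluster Widths

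The algorithm uses widths only through the prior. If $\beta_c$ is unknown, one can give it a distribution and take $Q_c$ to be the resulting mixture. Provided the widths are independent across clusters, all our guarantees hold unchanged. Clus-Plan then competes with the best way of learning the widths and the means together.

If the prior itself is wrong, at total variation distance $\Delta$ from the true one, the excess over the true optimum increases by at most $2T\Delta$. This holds because the regret on each instance lies in $[0,T]$.

## 7 Limitations and Future Work

The dependence of the constants on the accuracy is enormous. The result concerns what is possible in polynomial time, and we report no simulations.

The guarantees are Bayesian. They do not imply Graves–Lai optimality on each instance, and they say little when $R_T^*=O(\sqrt T)$. We have not obtained a purely multiplicative approximation of regret for every prior, nor removed the condition on prior means in Corollary 4(3).

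Large clusters with a hierarchical prior are not ruled out by Theorem 5, and are a natural next case.

## 8 Conclusion

For Bernoulli arms in independent clusters of bounded size, the finite-horizon Bayes optimum can be approximated in polynomial time to any fixed fraction of the worst-case regret. A tree program of constant size gives both a lower bound for all policies and a policy that matches it. The classical bandit with independent arms is a special case.

## References

- R. Bellman. A problem in the sequential design of experiments. *Sankhyā*, 1956.
- A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.
- E. Carlsson, D. Dubhashi and F. Johansson. Thompson sampling for bandits with clustered arms. arXiv:2109.01656, 2021.
- R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NeurIPS*, 2017.
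- R. Degenne, H. Shao and W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.
- K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.
- V. Farias and R. Madan. The irrevocable multiarmed bandit problem. *Operations Research*, 2011.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 1998.
- U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- H. Fu, J. Li and P. Xu. A PTAS for a class of stochastic dynamic programs. *ICALP*, 2018.
- J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B*, 1979.
- A. Goel, S. Khanna and B. Null. The ratio index for budgeted learning, with applications. *SODA*, 2009.
- A. Gore and P. Chaporkar. Clus-UCB: A near-optimal algorithm for clustered bandits. arXiv:2508.02909, 2025.
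- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.
- S. Guha and K. Munagala. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525, 2013.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- L. Le Cam. An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics*, 1960.
- J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.
- W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 2018.
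- S. Pandey, D. Chakrabarti and D. Agarwal. Multi-armed bandit problems with dependent arms. *ICML*, 2007.
- W. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.
- A. Wagenmaker and D. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
- K. Wang. MINTS: Minimalist Thompson sampling. arXiv:2606.01655, 2026.
- P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

## A Appendix

Throughout, $O(\cdot)$ hides only absolute constants. The symbol $o(1)$ denotes a bound that tends to zero as $\eta\to0$ with $\gamma$ fixed, uniformly in the prior, $b$, $d$, $K$ and $T\ge N_0^2$. The number $N$ of nodes of $\mathcal T(J,0)$ depends only on $\gamma$.

Write $V(\pi)=T^{-1}\mathbb E\sum_tx_{A_t}$, with $x=0$ for the outside arm. Then

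$$R_T(\pi)=T(\mathbb E\mu^*-b-wV(\pi)).$$

We will show that $V(\pi)\le\Psi+O(\gamma^2)+o(1)$ for every policy, and that Algorithm 1 has $V\ge\Psi-O(\gamma^2)-o(1)$. Taking $\eta$ small then proves both regret bounds.

### A.1 Preliminary Bounds

Let $x^*=\max_ix_i$ and $S=\sum_c\mathbb Ee_c$. The choice of $w$ gives $\mathbb E(x^*)_+\le\gamma$, and hence $\mathbb P(x^*>1)\le\gamma$. By independence,

$$\gamma\ge\mathbb E\max_ce_c\ge\sum_c\mathbb E[e_c]\,\mathbb P(e_{c'}=0\text{ for all }c'\ne c)\ge(1-\gamma)S.$$

Thus $S\le2\gamma\le1$.

**Lemma 1:** A test uses at most $\eta^2T$ pulls. Given the means and the past, the expected sum of $(x_{A_t})_-/T$ over these pulls is at most $\eta^2$. The test also has an error variable $\zeta\ge0$, with conditional mean at most $\eta^3$, such that

$$|Y-(x_c^*)_+|\le\zeta,\qquad\text{and}\qquad x_{\text{winner}}\ge Y-\zeta\ \text{ if }Y>0.$$

*Proof.* We have $w\sqrt T\ge N_0$ and $T\ge N_0^2$. Hence $G\ge1$ and $L\ge\eta^2T/(2d)$.

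If $\mu_i<b$, Wald's identity bounds $(b-\mu_i)$ times the expected number of pulls of $i$ by $G+1$. The loss claim follows from $d(G+1)/(wT)\le\eta^2$.

Draw all $L$ rewards of each arm in advance, so that $\bar X_i$ is always defined. Both error inequalities hold with

$$\zeta=\sum_{i\in c}\Big(\frac{|\bar X_i-\mu_i|}{w}+(x_i)_+\mathbf 1\{i\text{ is abandoned}\}\Big).$$

Suppose $a=\mu_i-b>0$. By Hoeffding's lemma, $\exp(8a\sum(b-X))$ is a supermartingale along the rewards $X$ of arm $i$. So the arm is abandoned with probability at most $e^{-8aG}\le1/(8aG)$. Therefore

$$\mathbb E[\zeta\mid\text{means, past}]\le d\Big(\frac1{2w\sqrt L}+\frac1{8wG}\Big)\le\eta^3.\qquad\square$$

**Lemma 2:** Let $U_1,\dots,U_M$ be adapted processes with values in $[0,u]$, run for a bounded number of steps. In each step, only one of them changes, and it is chosen predictably. Let their initial sum be $U_0$. Suppose that the positive parts of the conditional mean increments sum to at most $B$. Then the martingale part $\mathcal M$ of $\sum_cU_c$, at the final time, satisfies

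$$\mathbb E\mathcal M^2\le3u(U_0+B).$$

*Proof.* Suppose a step moves a value $a$ to $a'$, with conditional mean $\bar a$. Its conditional variance is at most

$$\mathbb E[a'^2-a^2\mid\text{past}]+2u(a-\bar a)_+.$$

In expectation, the first terms telescope to at most $u\,\mathbb E\sum_cU_c(\text{end})\le u(U_0+B)$. For the second terms,

$$\mathbb E\sum(a-\bar a)_+=\mathbb E\sum(a-\bar a)+\mathbb E\sum(\bar a-a)_+\le U_0+B.\qquad\square$$

Finally, both quantities in the definition of a hot state are martingales under pulls. Consider any local strategy started in a state that is cold at level $\ell$. Optional stopping and the count limit give, at every node of level at least $\ell$,

$$\text{expected total hazard}\le\eta,\qquad\text{expected gain}\le2\eta.\tag{2}$$

### A.2 Proof of Theorem 1

Since $\Psi\ge0$, we may assume $V(\pi)\ge0$. Then

$$T^{-1}\mathbb E\sum_t(x_{A_t})_-\le T^{-1}\mathbb E\sum_t(x_{A_t})_+\le1.\tag{3}$$

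**Step 1: Hidden tests and phases.** We accompany $\pi$ with tests on separate samples, which $\pi$ does not see. The filtration contains both kinds of observation.

First perform screening, and then run $\pi$. After each pull in an open cluster, test and close that cluster if its new state is hot or has reached the count limit. The level is the largest label seen so far. Thus every cluster is cold between rounds, and the posterior of an open cluster is determined by its state.

There are three reasons for a test.

- The probability of a higher label exceeds $\eta$. The level rises at most $m$ times, so this causes at most $m/\eta$ tests in expectation.
- The posterior mean of $e_c$ exceeds $\eta$. By the maximal inequality, this causes at most $S/\eta$ tests in expectation.
- The count limit is reached. This causes at most $2/\eta$ tests.

So the expected number of tests is at most $(m+3)/\eta$. Their total time statistics, loss statistics and errors $\zeta$ all have expectation $o(1)$.

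We divide the rounds into phases with indices $J,J-1,\dots,1$. Rounds after the last phase have index $0$.

A round in an open cluster is *charged* the conditional expectation of the statistics of its pull and possible test, given the past and $A_t$. We use the current index and level for this. Each charge, including the total hazard, is at most $2\eta$, because the state is cold and $1/T,\,1/(wT)\le\eta$. A round in a closed cluster is charged nothing.

The *clock* of a phase is its total time charge, plus $1/T$ for each round in a closed cluster. A phase ends as soon as one of the following occurs:

1. the level rises;
2. its total loss, gain or hazard charge reaches $\delta$;
3. its clock exceeds $1/J-2\eta$;
4. round $T$ has been played, after which all phases are empty.

For small $\eta$, the total charge $Z=(\tau,\lambda,g,(h_k))$ of a phase satisfies (1), and its clock is at most $1/J$. Write $h=\sum_kh_k$, and let $r(Z)$ be the corresponding node reward.

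**Step 2: Bounding the reward by the charges.** By (3), the expected loss and gain charges over all phases are each at most $2$. The expected hazard charge is at most $m$. So in expectation at most $m+(m+4)/\delta$ phases end for reason 1 or 2. Define

$$W=\min\Big\{1,\ \frac{\text{number of such phases}}J+2\eta J+\text{total time charged for tests}\Big\}.$$

Then $\mathbb EW=O(1/m)+o(1)$. When the index becomes $j$, the fraction of rounds still to be played is at most $j/J+W$.

Split the reward of each round using $x_i\le\min\{x_i,1\}+e_c$, for $i\in c$. Consider first the term $\min\{x_i,1\}$.

- In an open cluster, its conditional mean divided by $T$ is the gain minus the loss of the pull.
- In a closed cluster, Lemma 1 bounds it by $(\ell+1)/m+\zeta$, where $\ell$ is the current level. Such rounds occupy a fraction at most $1/J-\tau$ of the horizon in each phase.
- The rounds with index $0$ contribute at most $W$ in total.

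Now consider the excess terms. Pulls of open clusters contribute at most $\eta S$ in expectation. A cluster tested in screening contributes at most $e_c$. A cluster closed in round $t$ contributes at most $e_c(1-t/T)$ afterwards.

Let $\bar e_t$ be the conditional expectation of the excess of the cluster closed in round $t$, counted as zero if none is closed. Let $j_t$ be the index of that round. The last contributions have expectation at most

$$\mathbb E\sum_t\bar e_t(1-t/T)\le\mathbb E\sum_t\frac{j_t}J\bar e_t+\mathbb E\Big[W\sum_t\bar e_t\Big].$$

The first term on the right is the expected gain charged for tests.

For the second term, apply Lemma 2, given the screening outcome, to $U_c=\mathbb E[e_c\mid s_c]$ on open states and $U_c=0$ on closed states. Here $u=\eta$, $B=0$, and the conditional mean increment is $-\bar e_t$. Hence $\sum_t\bar e_t\le S+|\mathcal M|$, with $\mathbb E\mathcal M^2\le3\eta$. The second term is therefore at most $\mathbb EW+\sqrt{3\eta}$.

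Adding these bounds gives

$$V(\pi)\le\mathbb E\Big[\sum_{c\text{ tested in screening}}e_c+\sum_{\text{phases}}r(Z)\Big]+O(1/m)+o(1).\tag{4}$$

**Step 3: Local strategies can reproduce an adaptive phase.**

**Lemma 3:** Condition on the history at the start of a phase with index $j$, level $\ell$ and states $\mathbf s$. Let $\mathbf s'$ be the states at its end. With probability $1-o(1)$,

$$\Phi(j,\ell,\mathbf s)\ge r(Z)+(1-h)\Phi(j-1,\ell,\mathbf s')+\sum_{k>\ell}h_k\Phi(j,k,\mathbf s)-o(1),\tag{5}$$

and, for all $k>\ell$,

$$\Phi(j,k,\mathbf s)\ge\Phi(j-1,k,\mathbf s')-2\delta-o(1).\tag{6}$$

*Proof.* Fix $k\ge\ell$. Consider local strategies that make one run with index $j$ and level $\ell$, and then follow a strategy on $\mathcal T(j-1,k)$. List their expected statistics as vectors in $\mathbb R^D$, with time and loss negated, so that larger is better in every coordinate. The dimension $D$ is bounded in terms of $\gamma$.

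For cluster $c$ started in state $s$, these vectors form a polytope $\mathcal P_c(s)$ containing $0$. For $y\in[0,1]^D$, put

$$U_c^y(s)=\max_{p\in\mathcal P_c(s)}\langle y,p\rangle,\qquad U^y(\mathbf s)=\sum_cU_c^y(s_c).$$

By (2), $0\le U_c^y\le2D\eta$ on cold states.

A pull followed by its possible test is an admissible beginning of a local strategy. So in each round, the conditional mean increment of $U^y$ is at most minus the inner product of $y$ with that round's charge. Two facts follow. The positive parts of these increments sum to at most $\tau+\lambda\le1$. Also,

$$\langle y,(Z,0)\rangle+U^y(\mathbf s')\le U^y(\mathbf s)+\mathcal M^y,$$

where $\mathcal M^y$ is the martingale part.

Let $z'$ be any target on $\mathcal T(j-1,k)$ that is feasible from $\mathbf s'$. Stopping the first run immediately shows that $\langle y,(0,z')\rangle\le U^y(\mathbf s')$. Hence $z=(Z,z')$ satisfies

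$$\langle y,z\rangle\le U^y(\mathbf s)+\mathcal M^y,$$

simultaneously for all such $z'$.

Let $1/\xi$ be an integer, and consider $y\in\{0,\xi,\dots,1\}^D$. If $U^y(\mathbf s)>D$, then $\langle y,z\rangle\le U^y(\mathbf s)$, since all coordinates of $z$ lie in $[-1,1]$. Otherwise Lemma 2 gives

$$\mathbb P(\mathcal M^y>\xi)\le6D(D+1)\eta/\xi^2.$$

Let $\xi\to0$ sufficiently slowly as $\eta\to0$. A union bound shows that, with probability $1-o(1)$, we have $\langle y,z\rangle\le U^y(\mathbf s)+\xi$ for all grid points, all $k$ and all $z'$. Work on this event.

For a general $y\in[0,1]^D$, round its gain and hazard coordinates down, and its time and loss coordinates up. This cannot increase $U^y$, and it changes $\langle y,z\rangle$ by at most $D\xi$. Put $\xi'=(D+1)\xi$, and let $\mathcal P=\sum_c\mathcal P_c(s_c)$ be the Minkowski sum. The minimax theorem gives

$$\min_{p\in\mathcal P}\sum_{i=1}^D(z_i-p_i)_+=\max_{y\in[0,1]^D}\big(\langle y,z\rangle-U^y(\mathbf s)\big)\le\xi'.$$

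Take a minimizer $p$, and let $\tilde z=\min\{z,p\}/(1+J\xi')$, with the minimum taken coordinatewise. All limits in (1) are at least $1/J$, so $\tilde z$ respects them. It is dominated by a point of $\mathcal P$, because $\mathcal P$ is convex and contains $0$. Moreover, $\tilde z-z=o(1)$. The function $F$ is a polynomial determined by $\gamma$ and the tree, so replacing $z$ by $\tilde z$ changes it by $o(1)$.

For (5), take $k=\ell$ and an optimal $z'$. On each restart subtree, attach an optimal target from $\mathbf s$. This is allowed because those subtrees start from $\mathbf s$, whatever happens at the root.

For (6), take an optimal $z'$ at level $k$. Set the root hazards and the targets on the restart subtrees to zero. The root reward is at least $-2\delta$. $\square$

**Step 4: Summing over phases.** Write $\Phi_k=\Phi(j,k,\mathbf s)$ for $k\ge\ell$. Let $\ell'$ be the level at the end of the phase, and put $\Phi'=\Phi(j-1,\ell',\mathbf s')$. Work on the event of Lemma 3.

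If $\ell'=\ell$, then (5) gives $\Phi'\le\Phi_\ell+O(\delta m^2)+o(1)$. Using this to bound $h\Phi'$ in (5), we obtain

$$r(Z)+\Phi'\le\Phi_\ell+\sum_{k>\ell}h_k(\Phi_\ell-\Phi_k)+O(\delta^2m^2)+o(1).$$

If $\ell'=k>\ell$, then (6) gives $r(Z)+\Phi'\le\Phi_k+5\delta+o(1)$. In both cases,

$$r(Z)+\Phi'\le\Phi_\ell+\sum_{k>\ell}\big(h_k-\mathbf 1\{\ell'=k\}\big)(\Phi_\ell-\Phi_k)+O(\delta m^2)\mathbf 1\{\ell'>\ell\}+O(\delta^2m^2)+o(1).$$

Every term is $O(m^2)$, so the exceptional event contributes $o(1)$ in expectation.

The charge $h_k$ is the compensator of a rise to level $k$. Hence $\mathbb Eh_k=\mathbb P(\ell'=k)$ and $\mathbb P(\ell'>\ell)\le2\delta$. Conditionally on the start of the phase, it follows that

$$\mathbb E[r(Z)+\Phi']\le\Phi(j,\ell,\mathbf s)+O(\delta^2m^2)+o(1).$$

Sum over the $J$ phases, using $J\delta^2m^2=1/m$ and $\Phi(0,\cdot,\cdot)=0$. Together with (4), this gives $V(\pi)\le\Psi+O(1/m)+o(1)$. Since $1/m\le\gamma^2$, the theorem follows. $\blacksquare$

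### A.3 Proof of Theorem 2

**Step 1: Running time.** A cluster has at most $(T+1)^{2d}+1$ states. Posterior probabilities and $\Gamma$ are computed from the listed supports. For each support point, the law of an arm's test score is computed by a recursion on its numbers of pulls and successes. All these numbers are rationals of polynomial length.

Introduce a variable for the expected number of times that cluster $c$, at node $v$ and in state $s$, takes a given action. Flow conservation is linear in these variables. So are the starting conditions along both kinds of edge, and the target constraints. Since each run is acyclic, normalizing a feasible flow gives a local strategy with those expectations.

Thus each target requires one linear program of polynomial size. The number of grid targets depends only on $\gamma$.

Rounding an optimal target, with time and loss going up and gain and hazards going down, preserves feasibility and (1). The chosen target $z$ therefore has

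$$F(z)\ge\Phi(J,\ell_0,\mathbf s_0)-o(1).\tag{7}$$

**Step 2: The law of the path.** Ignore the override and the cutoff at $T$ for now, and call the result the *uncut execution*. Condition on the screening outcome.

For each open cluster, draw in advance its means, its runs at all nodes, and its acceptance coins. These collections are independent across clusters. Each run has the marginal law used in the program, because rewards are independent given the means.

The *mark* of a cluster is the set of pairs $(v,k)$ at which it has an accepted test. Let $p_c$ be the probability that its mark is nonempty. By (2) and the acceptance rule,

$$p_c\le N\eta,\qquad\sum_cp_c\le\sum_vh_v\le N.\tag{8}$$

The path is a function of the multiset of nonempty marks. A Bernoulli($p_c$) variable can be coupled to a Poisson($p_c$) variable with error probability at most $p_c^2$ (Le Cam, 1960). So, at a total variation cost of at most $N^2\eta$, we may replace the marks by a Poisson process with the same intensity.

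In that process, the move from $v$ is decided by the marks that mention $v$ but no ancestor of $v$. These are independent of the earlier moves. Let $a_v$ be the intensity of the marks that mention both $v$ and an ancestor. The law of the move is within $a_v+h_v^2$ of the law that defines $F$.

Fix any path. Its nodes that are left by continue edges form a single trajectory of each local strategy, so a cluster is tested at no more than one of them. A mark that mentions two nodes of the path must therefore mention one of the at most $m$ nodes left by restart edges. Such marks have total intensity at most $2\delta m$, and each is counted at most $m$ times in $\sum_va_v$. Along the path,

$$\sum_v(a_v+h_v^2)\le2\delta m^2+8J\delta^2=10m^{-3}.$$

Couple the two paths move by move. Let $P_v$ be the probability that the uncut execution visits $v$. Path sums are bounded by $6m^2$ in absolute value, so

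$$\sum_vP_vr_v\ge F(z)-O(1/m)-o(1).\tag{9}$$

Let $P_v^+$ be the probability of leaving $v$ by its continue edge. Then $\sum_v(P_v-P_v^+)\le m$.

We also use the *path without $c$*, obtained by deleting the mark of cluster $c$. It is independent of everything drawn for $c$. It differs from the actual path with probability at most $N\eta$. The two paths agree up to and including the first visited node at which $c$ has an accepted test.

**Step 3: Time and errors.** Let $\sigma$ be $\eta^2$ times the number of screening tests. As in A.2, $\mathbb E\sigma=o(1)$.

Let $t_{c,v}\le2\eta$ be the time statistic of the run drawn for $c$ at $v$. Put

$$\Delta=\sum_v\Big(\sum_ct_{c,v}-\tau_v\Big)_+.$$

Each inner sum has mean at most $\tau_v$ and variance at most $2\eta$. Hence $\mathbb E\Delta\le N\sqrt{2\eta}$.

When the uncut execution finishes node $v$, the fraction of the horizon that remains is at least

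$$(j_v-m-1)/J-\sigma-\Delta.\tag{10}$$

In particular, the path overruns the horizon by a fraction at most $m/J+\sigma+\Delta$.

The time constraint allows at most $\eta^{-2}$ tests per node in expectation. By Lemma 1, the sum of $\zeta$ over all screening tests and all tests drawn in advance has expectation $o(1)$.

Let $\mathcal B$ be the event that one of these tests has $Y>1$. On $\mathcal B$, either $x^*>1/2$ or $\sum\zeta>1/2$. Unconditionally, therefore,

$$\mathbb P(\mathcal B)\le2\gamma+o(1).\tag{11}$$

**Step 4: Rewards truncated at one.** Give each round of the uncut execution the reward $\min\{x_{A_t},1\}/T$. Let $X$ be the total over its first $T$ rounds. Write $g_v^{\mathrm{pull}}$ and $g_v^{\mathrm{test}}$ for the total expected gains of the local strategies from pulls and from tests. Both are at most $1$, and their sum is at least $g_v$.

We account for the rounds as follows.

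- Screening loses $o(1)$ in expectation, by Lemma 1.
- The incumbent at $v$ has $\min\{x,1\}\ge\ell_v/m-\sum\zeta$. Its rounds contribute at least $\sum_vP_v(\ell_v/m)(1/J-\tau_v)$, up to an expected error $o(1)$.
- If cluster $c$ is run at $v$, it has not been retired, so the path without $c$ visits $v$. By independence, the expected losses of the runs total at most $\sum_v(P_v+N\eta)\lambda_v$.
- The positive reward from pulls in one run is at most $\eta$. Unless the mark of $c$ is nonempty, $c$ is run exactly at the nodes of the path without $c$. By independence and (8), these rewards total at least $\sum_vP_vg_v^{\mathrm{pull}}-2N^2\eta$ in expectation.
- Cutting off at $T$ removes reward at most $m/J+\sigma+\Delta$.

Averaging over screening as well,

$$\mathbb EX\ge\mathbb E\sum_vP_v\Big[g_v^{\mathrm{pull}}-\lambda_v+\frac{\ell_v}m\Big(\frac1J-\tau_v\Big)\Big]-O(1/m)-o(1).\tag{12}$$

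**Step 5: The override collects the excess.** Suppose that a test of cluster $c$ triggers the override with a fraction $u$ of the horizon left. Algorithm 1 then earns at least

$$X+u(x_{\text{winner}}-1)\ge X+ue_c-2\zeta.$$

A test that does not have $Y>1$ satisfies $e_c\le\zeta$.

Let $u_c\in[0,1]$ be the fraction of the horizon left after the first test of $c$ in the uncut execution. Set $u_c=0$ if no such test finishes in time. Let $\mathcal B_c$ be the event that an earlier test had $Y>1$. The two observations above give

$$V\ge\mathbb EX+\mathbb E\sum_ce_cu_c\mathbf 1\{\text{not }\mathcal B_c\}-o(1).\tag{13}$$

Consider first the clusters tested in screening. Whether $c$ is tested, and everything that precedes its test, are independent of $e_c$. These clusters therefore contribute at least

$$\mathbb E\sum_{c\text{ tested in screening}}e_c-S\big(\mathbb P(\mathcal B)+\mathbb E\sigma+\eta^2\big).$$

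Next, condition on screening, and fix a cluster $c$ that is still open. Define $\Delta^{-c}$ and $\mathcal B^{-c}$ as before, but omitting $c$. Then $\Delta^{-c}\le\Delta\le\Delta^{-c}+2N\eta$.

Let $I_{c,v}$ indicate that the run drawn for $c$ at $v$ contains a test, and that the path without $c$ leaves $v$ by its continue edge. At most one $v$ has $I_{c,v}=1$. If one does, the first actual test of $c$ occurs at $v$ or at an ancestor of $v$. By (10),

$$u_c\mathbf 1\{\text{not }\mathcal B_c\}\ge\sum_v\frac{j_v}JI_{c,v}-\Big(\frac{m+1}J+\sigma+\Delta^{-c}+2N\eta+\mathbf 1\{\mathcal B^{-c}\}\Big).$$

Both the bracket and the path without $c$ are independent of cluster $c$. Multiply by $e_c$, take expectations and sum over $c$. These clusters contribute at least

$$\mathbb E\sum_vP_v^+g_v^{\mathrm{test}}-S\,\mathbb P(\mathcal B)-O(1/m)-o(1).$$

By (11), $S\,\mathbb P(\mathcal B)\le4\gamma^2+o(1)$. Also,

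$$\sum_v\big(P_vg_v^{\mathrm{pull}}+P_v^+g_v^{\mathrm{test}}\big)\ge\sum_vP_v^+g_v\ge\sum_vP_vg_v-2\delta m.$$

Substituting these bounds and (12) into (13) gives

$$V\ge\mathbb E\Big[\sum_{c\text{ tested in screening}}e_c+\sum_vP_vr_v\Big]-O(\gamma^2)-o(1).$$

By (7) and (9), this is at least $\Psi-O(\gamma^2)-o(1)$. $\blacksquare$

### A.4 Proof of Theorem 3

Let $a(T)$ be the regret of Clus-Plan with horizon $T$. If $T<N_0^2$, then $a(T)\le N_0\sqrt T$. Otherwise $n=\lfloor\rho T\rfloor\ge\rho T/2$, since we may take $\eta\le\gamma$.

Let $\bar\mu=n^{-1}\sum_{t\le n}\mu_{A_t}$ be the true mean of the simulated outside arm. The difference $b-\bar\mu$ is an average of martingale differences with variances at most $1/4$. Hence

$$\mathbb E|b-\bar\mu|\le\frac1{2\sqrt n},\qquad\mathbb E\Gamma\le\frac{a(n)}n+\frac1{2\sqrt n},$$

where $\Gamma$ is now computed from the posterior.

Apply Theorems 1 and 2 to this posterior. With an exact outside arm, the regret of Algorithm 1 over $T$ rounds exceeds the posterior's optimal $T$-round regret by at most

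$$2C_0\gamma^2wT\le2C_0\gamma\big(T\Gamma+2N_0\sqrt T\big)\le n\Gamma+N_0\sqrt T.$$

The posterior's optimal regret has expectation at most $R_T^*$, because a policy may ignore the warm-up.

Algorithm 1 ignores the outside arm's rewards. Simulating that arm therefore costs at most $T\,\mathbb E|b-\bar\mu|$. After this substitution, every round has nonnegative regret, so stopping after $T-n$ rounds cannot increase it.

Adding the regret of the warm-up, we get

$$a(T)\le R_T^*+2a(\lfloor\rho T\rfloor)+C'\sqrt T,$$

where $C'$ depends only on $d$ and $\rho$. Iterate this inequality. The optimal regret is nondecreasing in the horizon, and $\sum_{k\ge0}(2\sqrt\rho)^k\le2$, which gives the stated bound. The recursion has $O(\log T)$ levels, so the running time is polynomial. $\blacksquare$

### A.5 Proof of Corollary 4

Suppose that $R_n^*\le B(n/T)^\alpha$ for all $n\le T$, and that $2\rho^\alpha\le1/2$. Then the sum in Theorem 3 is at most $4\rho^\alpha B$. Taking $B=AR_T^*$ and $\rho$ small proves part 2.

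For part 1, we use $R_n^*\le\min\{n,\sqrt{2Kn}\}$. The second bound holds because some policy has regret at most $\sqrt{2Kn}$ on every $K$-armed bandit with rewards in $[0,1]$ (Lattimore and Szepesvári, 2019).

Put $H=\min\{T,\sqrt{KT}\}$, and take $\alpha=1/2$ and $B=\sqrt2H$. For small $\rho$, the excess regret of Clus-Plan is at most $\varepsilon H/2+C\sqrt T$. This is at most $\varepsilon H$ when $\min\{K,T\}\ge4C^2/\varepsilon^2$.

Otherwise $K$ or $T$ is bounded by a constant. Exact dynamic programming is then polynomial, using either the at most $(T+1)^{2K}$ count vectors or the $O((2K)^T)$ histories.

In part 3, playing the given arm throughout earns at least $\kappa H$. Apply part 1 with accuracy $\varepsilon\kappa$. $\blacksquare$

### A.6 Proof of Theorem 5

We use the following form of the hardness of maximum coverage (Feige, 1998; Feige et al., 2004). The input is an integer $k$ and a family of sets, each containing exactly a fraction $1/k$ of a finite universe. It is NP-hard to distinguish between two cases:

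- some $k$ sets cover the universe;
- every $k$ sets cover at most a fraction $0.64$ of it.

We may assume that $k\ge100$ and that there are at least $k$ sets.

Form one cluster with an arm for each set, and put $T=k$. Draw an element uniformly from the universe. An arm has mean $1$ if its set contains the element, and mean $0$ otherwise. Since $K\ge T$, we have $\min\{T,\sqrt{KT}\}=T$.

In the first case, try the $k$ covering sets in order and keep the first that succeeds. This earns $\sum_{t\le T}t/T\ge T/2$ in expectation.

In the second case, a deterministic policy follows a fixed sequence of arms until its first success. Its expected reward is at most

$$\sum_{t\le T}\min\{t/T,\,0.64\}\le0.4352\,T+1\le0.446\,T.$$

By averaging, the same bound holds for randomized policies.

A policy within $T/40$ of optimal earns at least $0.475\,T$ in the first case. Simulating it a constant number of times therefore distinguishes the two cases with bounded error. If the policy runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. $\blacksquare$
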